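# Inapproximability of Littlestone's Dimension from the Hardness of Exact VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximating Littlestone's Dimension of an explicitly given concept class is essentially at least as hard as computing VC Dimension *exactly*. For approximation factor $\alpha$, our reduction is deterministic and takes time $n^{(\alpha\log\log n)^{O(1)}}$. Hence, if even one problem in LOGNP needs $n^{\log^{1-o(1)}n}$ time, then so does every constant-factor approximation of Littlestone's Dimension. Manurangsi and Rubinstein proved this bound for one factor close to $1$, assuming the randomized Exponential Time Hypothesis.

We also give a deterministic reduction from 3SAT that applies to both dimensions. Under the Satisfiability Hypothesis, it shows that a $\log^\beta n$-approximation needs $n^{\log^{1-\beta-o(1)}n}$ time, which is tight for every $\beta\in[0,1)$.

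## 1 Introduction

VC Dimension governs the number of samples needed for PAC learning, and Littlestone's Dimension is the optimal number of mistakes in online learning. When a concept class is given as a binary matrix with $n$ entries, either can be found in $n^{O(\log n)}$ time. Computing VC Dimension is complete for LOGNP [PY96], a class that also contains the logarithmic-size versions of Clique and Dominating Set. Computing Littlestone's Dimension is at least as hard [FL98].

Lower bounds for *approximation* have needed more specific assumptions. Under the randomized Exponential Time Hypothesis (ETH), Manurangsi and Rubinstein [MR17] showed that $n^{\log^{1-o(1)}n}$ time is needed to approximate VC Dimension within $2-o(1)$, or Littlestone's Dimension within some $1+\varepsilon$. Manurangsi [Man23] reached every constant factor under the same hypothesis, with the weaker time bound $n^{\log^{1/3-o(1)}n}$. The choice of assumption has since become pressing, as two recent preprints refute ETH [Ope26, Ant26].

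Our main result makes no assumption about satisfiability. It creates the gap directly from the exact problem.

**Theorem 1 (Hardness of Approximating Littlestone's Dimension).** *For $1\le\alpha\le\log n$, computing VC Dimension exactly on inputs of size $n$ reduces to approximating Littlestone's Dimension within a factor $\alpha$, in deterministic time $n^{(\alpha\log\log n)^{O(1)}}$.*

**Corollary 2.**

1. *A polynomial-time $(\log\log n)^{O(1)}$-approximation of Littlestone's Dimension would solve every problem in LOGNP in time $n^{(\log\log n)^{O(1)}}$.*
2. *For all constants $0\le\theta'<\theta\le1$ there is $\delta>0$ such that a $\log^\delta n$-approximation in time $n^{O(\log^{\theta'}n)}$ would solve every problem in LOGNP in time $n^{O(\log^{\theta}n)}$.*

Our second result also covers VC Dimension. It assumes the Satisfiability Hypothesis (SH) of Stearns and Hunt [SH90]: for no $\varepsilon>0$ can 3SAT with $m$ clauses be decided in deterministic time $2^{O(m^{1-\varepsilon})}$. The new algorithms are consistent with SH; see [MIT26] for this and for equivalent formulations.

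**Theorem 3 (Hardness of Approximating VC Dimension).** *Assume SH, and fix $0\le\beta<1$ and $0<\varepsilon\le1-\beta$. No deterministic algorithm approximates VC Dimension within a factor $O(\log^\beta n)$ in time $n^{O(\log^{1-\beta-\varepsilon}n)}$. The same holds for Littlestone's Dimension.*

### 1.1 Discussion

The reduction of [FL98] from VC Dimension to Littlestone's Dimension does not preserve gaps, as noted in [MR17]. Theorem 1 gives a reduction between the same problems that produces a large gap from none. Its running time is slightly superpolynomial, so it is not LOGNP-hardness in the strict sense. However, the overhead is invisible in bounds of the form $n^{\log^{\theta-o(1)}n}$ with $\theta>0$.

The assumption that LOGNP needs $n^{\log^{1-o(1)}n}$ time follows from SH, by Theorem 3. We know of no converse.

Theorem 3 is tight up to $\varepsilon$. Whether either dimension is at least $d$ can be decided in time $n^{O(d)}$ [LMR91, MR17], and trying all $d\le\lceil(\log n)/\alpha\rceil$ gives an $\alpha$-approximation. The theorem also addresses two questions from [MR17]. It removes the randomness from the lower bounds, and it determines the time needed for constant-factor approximation up to the $o(1)$ term.

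### 1.2 Techniques

**Littlestone's Dimension.** We view a mistake tree as an interactive proof that some $d$ elements are shattered. The elements in the tree carry the prover's messages, and the branches are the verifier's coins. A tree of smaller depth corresponds to a prover who controls most of the coins and chooses where the remaining ones occur.

We design a proof system that is sound against such a prover. Every round advances all stages of the verification at once, and a depth-robust graph determines which rounds pass claims to which. Any large set of rounds outside the prover's control then contains a complete run of the verifier.

A transcript is too long to be stored in a concept, so concepts store only short fingerprints. Many messages share a fingerprint, which could itself create deep trees. We use norm graphs to limit the number of different messages an adversary can exploit.

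**VC Dimension.** Here we start from a PCP and group its variables into blocks, as in birthday repetition [AIM14, MR17]. The pattern that a concept should realize selects, through a disperser, the clauses it tests. Norm graphs play the same role as before.

### 1.3 Related Work

The closest results are those of [FL98], [MR17] and [Man23]. The last uses a randomized reduction from unbalanced biclique. It also excludes nearly logarithmic factors in polynomial time under ETH, and constant factors in $n^{o(\log n)}$ time under the average-case Strongish Planted Clique Hypothesis. Our two-phase learners are modeled on its soundness proof. For classes given by circuits, Mossel and Umans [MU02] used dispersers to prove hardness of approximating VC Dimension.

Several of our ingredients come from elsewhere:

- Layer-by-layer verification follows [LFKN92, GKR08], and the halving of inner products follows [BCCGP16, BBCGI19].
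- The low-degree representation of OR is Razborov's [Raz87], with the sample space of [AGHP92].
- The test on encoded rows is that of [AHIV17]. Our notion of soundness is in the spirit of round-by-round soundness [CCH+19].
- Depth-robust graphs are due to [EGS75], and we use a recursive construction as in [MMV13].
- Lin [Lin18] used algebraic graphs with few common neighbors to create gaps, and Zuckerman [Zuc96] amplified PCPs with dispersers.

## 2 Preliminaries

Logarithms are in base $2$. A concept class $\mathcal C$ is a family of subsets of a finite universe $\mathcal U$. An $\alpha$-approximation of a quantity $x$ is a number in $[x/\alpha,x]$.

**Definition 4 (VC Dimension).** A set is *shattered* by $\mathcal C$ if each of its subsets is its intersection with some concept. $\mathrm{VC}(\mathcal C)$ is the largest size of a shattered set.

**Definition 5 (Littlestone's Dimension).** A *mistake tree* is a complete binary tree with an element at each internal node, such that every root-to-leaf path agrees with some concept. Here the branch taken at a node states whether its element belongs to the concept. $\mathrm{Ldim}(\mathcal C)$ is the largest depth of a mistake tree.

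An online learner receives elements one at a time, predicts whether each belongs to an unknown *target* concept, and is then told the answer. An element that belongs to the target is a *positive example*.

**Fact 6 [Lit88].** *$\mathrm{Ldim}(\mathcal C)$ is the smallest worst-case number of mistakes of a deterministic online learner. Moreover, $\mathrm{VC}(\mathcal C)\le\mathrm{Ldim}(\mathcal C)\le\log|\mathcal C|$.*

The last bound comes from *halving*, which predicts with the majority of the remaining candidates. Running Weighted Majority [LW94] on optimal learners for the subclasses gives the next fact.

**Fact 7.** *A union of $J$ classes, each of Littlestone's Dimension at most $r$, has Littlestone's Dimension at most $3(r+\log J)$.*

### 2.1 PCP and Proximity Testing

**Theorem 8 (Dinur's PCP [Din07]).** *There are constants $\gamma_0,d_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $M\in[m,\,m\operatorname{polylog}m]$ clauses, in which each variable occurs at most $d_0$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $\gamma_0M$ clauses of the output.*

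For $\eta$ in a finite field $K$, write $e(\eta)=(1,\eta,\dots,\eta^{b-1})$. The following is the correlated agreement theorem for curves, in the unique decoding regime.

**Theorem 9 [BCIKS20].** *Let $N\ge4b$, let $\xi_1,\dots,\xi_N\in K$ be distinct, and let $r_1,\dots,r_N\in K^b$. Suppose that for more than $bN$ values $\eta\in K$, some polynomial of degree less than $b$ equals $\langle e(\eta),r_i\rangle$ at $\xi_i$ for at least $3N/4$ indices $i$. Then some $W\in K[X]^b$ of degree less than $b$ satisfies $W(\xi_i)=r_i$ for at least $3N/4$ indices $i$.*

### 2.2 Useful Lemmata

**Lemma 10 (Norm Equations [KRS96]).** *Let $\mathrm{Nm}:\mathbb F_{q^s}\to\mathbb F_q$ be the norm. For distinct $a_1,\dots,a_s\in\mathbb F_{q^s}$ and any $c_1,\dots,c_s\in\mathbb F_q$, at most $s!$ elements $\rho$ satisfy $\mathrm{Nm}(\rho+a_i)=c_i$ for all $i$.*

**Lemma 11 (Dispersers [GUV09]).** *For $t,M\ge2$ and $0<\gamma<1$, there is an efficiently computable map from strings $\rho\in\{0,1\}^t$ to sets $D(\rho)\subseteq[M]$ of size at most $t\cdot(\log(tM)/\gamma)^{O(1)}$, with the following property. If $Y\subseteq[M]$ and $|Y|\ge\gamma M$, then at most $4M^2$ strings $\rho$ have $D(\rho)\cap Y=\emptyset$.*

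To obtain this form, take the extractor of [GUV09] for min-entropy $2\lceil\log M\rceil$, with output length $\lceil\log M\rceil$, error $\gamma/4$ and seed length $\log t+O(\log(\log(tM)/\gamma))$. Map its range onto $[M]$, and let $D(\rho)$ consist of the outputs over all seeds. If $t<2\lceil\log M\rceil$, the property is trivial.

**Lemma 12 (Large Sets of Strings).** *Let $P\subseteq\{0,1\}^t$ with $|P|\ge2^{t/2}$.*

1. *$P$ shatters a set of at least $t/10$ coordinates.*
2. *The class whose concepts are the sets of nonempty prefixes of the strings in $P$ has Littlestone's Dimension at least $t/10$.*

*Proof.* We have $\sum_{i\le t/10}\binom ti\le2^{0.47t}$. So it suffices to show that dimension at most $k$ implies $|P|\le\sum_{i\le k}\binom ti$. For part 1 this is the Sauer–Shelah lemma.

For part 2, split $P$ by its first bit. The two parts cannot both have dimension $k$, since putting the prefix $1$ at the root would then give depth $k+1$. Induction on $t$ and Pascal's identity give the bound. ∎

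**Lemma 13 (Depth-Robust Graphs).** *Let $T\ge2$ be a power of two and $0<\gamma\le1/2$. One can efficiently construct a graph on $[T]$, with edges directed from smaller to larger vertices and in-degree $((\log T)/\gamma)^{O(1)}$, in which every set $Y$ contains a directed path with at least $|Y|-\gamma T$ vertices.*

*Proof.* Put $\epsilon=\gamma/\log T$. Join the two halves of every dyadic interval by a bipartite expander of degree $\epsilon^{-O(1)}$ that has an edge between any two sets of density at least $\epsilon$ [HLW06].

We claim that within a dyadic interval of length $2^i$, some path in $Y$ omits at most $\epsilon i2^i$ of the interval's vertices in $Y$. This is clear for $i=0$. For an interval of length $2^{i+1}$, take such a path in each half. If one has fewer than $\epsilon2^i$ vertices, discard it. Otherwise, an edge joins the last $\lceil\epsilon2^i\rceil$ vertices of the left path to the first $\lceil\epsilon2^i\rceil$ vertices of the right path, and we splice along it. Either way we lose at most $\epsilon2^{i+1}$ more vertices, which proves the claim. Now take $i=\log T$. ∎

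## 3 Inapproximability of Littlestone's Dimension

This section proves the following statement. Applying it for every $d\le\log n$ gives Theorem 1.

**Theorem 14.** *There is a deterministic reduction that takes a class $\mathcal C$ of sufficiently large size $n$, an integer $1\le d\le\log n$ and a number $1\le\alpha\le\log n$. It outputs a class $\mathcal C'$ and a positive integer $t$ such that:*

- *(Size) The reduction runs in time $n^{(\alpha\log\log n)^{O(1)}}$.*
- *(Completeness) If $\mathrm{VC}(\mathcal C)\ge d$, then $\mathrm{Ldim}(\mathcal C')\ge t/10$.*
- *(Soundness) If $\mathrm{VC}(\mathcal C)<d$, then $\mathrm{Ldim}(\mathcal C')\le t/(32\alpha)$.*

Throughout the section, $L=\lceil\log n\rceil$.

*Proof of Corollary 2.* The output size $n'$ satisfies $\log n'\le L(\alpha\log L)^C$ for an absolute constant $C$. For part 1, let $\alpha$ be a large enough power of $\log L$.

For part 2, let $\alpha=L^{2\delta}$. For small $\delta$ we have $\log n'\le L^2$, so $\log^\delta n'\le\alpha$. The logarithm of the total running time is at most $L^{(1+\theta')(1+2C\delta)+o(1)}$, which is $O(L^{1+\theta})$ for small $\delta$. Both parts now follow from the LOGNP-completeness of VC Dimension [PY96]. ∎

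### 3.1 A First Attempt (and What Goes Wrong)

Take a public-coin interactive proof of $\mathrm{VC}(\mathcal C)\ge d$. Let the concepts be its accepting transcripts, and let the elements be their prefixes. The honest prover then gives a mistake tree as deep as the number of coins.

This has two defects. First, in a sum-check protocol, one fortunate challenge turns a false claim into a true one. A mistake tree can fix that challenge and branch on all later coins, so there is almost no gap. Second, naming $d$ elements can take $L^2$ bits, so there may be $n^{\Omega(\log n)}$ transcripts.

### 3.2 The Final Reduction

We build a circuit, then a protocol that checks the circuit, and finally a concept class. Let $b=4L$, and let $K$ be a field of order $2^\lambda$, where $\lambda\ge\log L$ is fixed below. A *witness* is a matrix $w\in K^{b\times b}$ with rows $w_0,\dots,w_{b-1}$. Its *encoding* is
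$$W(X)=\sum_{k=0}^{b-1}w_kX^k\in K[X]^b .$$

**The circuit.** We use layered circuits in which linear combinations are free. Let $\mathcal L_0$ be the space of affine functions of $w$. A gate in layer $h$ is a product of two members of $\mathcal L_{h-1}$, and $\mathcal L_h$ is the span of the gates in layer $h$. Each layer includes the gate $1\cdot1$, so values can be carried forward.

**Lemma 15.** *In time $2^{O(L)}\operatorname{poly}(\lambda)$ one can construct a circuit with $H=O(\lambda)$ layers of at most $2^\mu$ gates each, where $\mu=O(L)$, and a tuple $F$ of $2^d$ members of $\mathcal L_H$, such that $F(w)=0$ for some witness $w$ if and only if $\mathrm{VC}(\mathcal C)\ge d$.*

*Proof.* The first $\lambda$ layers raise each entry of $w$ to the power $2^\lambda-1$. This turns every row into a string in $\{0,1\}^b$. The next $O(\log L)$ layers compute, for every row, the indicators of all $2^b$ possible strings. Any Boolean function of one row's string is now a linear combination of gates.

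Using fixed surjections from $\{0,1\}^b$, interpret the first $d$ rows as elements $x_1,\dots,x_d\in\mathcal U$. Interpret the next $3L$ rows as pairs $(y_j,z_j)\in\mathbb F_{2^{L+1}}^2$. Number the concepts $C_0,C_1,\dots$, view them as Boolean functions, and let $\mathrm{Tr}$ be the trace from $\mathbb F_{2^{L+1}}$ to $\mathbb F_2$. For each pattern $\pi\in\{0,1\}^d$, put
$$F_\pi=\prod_{j=1}^{3L}\Big(1+\sum_k \mathrm{Tr}(z_jy_j^k)\prod_{i=1}^d\mathbf 1[C_k(x_i)=\pi_i]\Big).$$
This takes $O(\log L)$ more layers, of width $2^{O(L)}$.

If no concept realizes $\pi$, then $F_\pi=1$. So $F(w)=0$ implies that $x_1,\dots,x_d$ are distinct and shattered.

Conversely, let $x_1,\dots,x_d$ be distinct and shattered, and choose the pairs $(y_j,z_j)$ independently at random. For each $\pi$, the sum of $Y^k$ over the concepts $C_k$ realizing $\pi$ is a nonzero polynomial of degree less than $2^L$. It is nonzero at $y_j$ with probability at least $1/2$. Given this, the $j$th factor of $F_\pi$ vanishes with probability $1/2$ over $z_j$. Since $2^d(3/4)^{3L}<1$, some choice makes every $F_\pi$ vanish. ∎

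**Folding claims.** We arrange functions of $w$ into *stages* $\mathcal F_0,\dots,\mathcal F_{R-1}$.

- For $0\le j\le d$, the stage $\mathcal F_j$ consists of the tuples of $2^{d-j}$ members of $\mathcal L_H$. Thus $F\in\mathcal F_0$ and $\mathcal F_d=\mathcal L_H$.
- For $h=H,\dots,1$, the stage $\mathcal L_h$ is followed by $\mu+1$ stages. The first $\mu$ consist, for $i=\mu-1,\dots,0$, of the sums of $2^i$ products of two members of $\mathcal L_{h-1}$. The last is $\mathcal L_{h-1}$.

Hence $\mathcal F_{R-1}=\mathcal L_0$ and $R=d+H(\mu+1)+1=O(\lambda L)$. A member of a stage is always stored in the form just described, using $2^{O(L)}$ field elements.

A *curve* is a polynomial $\Gamma(X)$ whose coefficients are (possibly tuple-valued) functions of $w$. Substituting a witness $w$ gives an ordinary polynomial, which we denote by $\Gamma^w$.

**Lemma 16.** *Let $2G\le|K|$, $1\le j\le R$ and $g_1,\dots,g_G\in\mathcal F_{j-1}$. One can efficiently compute a curve $\Gamma$ and maps $\mathrm{dec}_1,\dots,\mathrm{dec}_G$ on polynomials such that $\mathrm{dec}_i(\Gamma^w)=g_i(w)$ for all $i$ and $w$. Moreover:*

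1. *If $j<R$, then $\deg\Gamma<4G$, and $\Gamma(\eta)\in\mathcal F_j$ for every $\eta\in K$.*
2. *If $j\le d$, then $\mathrm{dec}_i(0)=0$, and $\Gamma^w=0$ whenever all $g_i(w)$ are zero.*
3. *If $j=R$, then $\deg\Gamma<2Gb$, and $\Gamma^w=\langle v(X),W(X)\rangle$ for some $v\in K[X]^b$ independent of $w$.*

*Proof.* Fix distinct $\omega_1,\dots,\omega_{2G}\in K$. All interpolation below is at these points, with degree less than $2G$. There are four kinds of step.

*Halving a tuple ($j\le d$).* Interpolate so that $\Gamma(\omega_{2i-1})$ and $\Gamma(\omega_{2i})$ are the two halves of $g_i$. The map $\mathrm{dec}_i$ concatenates the values at these two points.

*Halving a sum.* Here each $g_i$ is a sum of $2k$ products. This includes the case $g_i\in\mathcal L_h$ with $h\ge1$, where $2k=2^\mu$. Write $g_i=s_{2i-1}+s_{2i}$, where $s_a=\sum_{z=1}^k\ell_{a,z}\ell'_{a,z}$. Interpolate $\ell_z(\omega_a)=\ell_{a,z}$ and $\ell'_z(\omega_a)=\ell'_{a,z}$, and put
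$$\Gamma(X)=\sum_{z=1}^k\ell_z(X)\ell'_z(X),\qquad \mathrm{dec}_i(p)=p(\omega_{2i-1})+p(\omega_{2i}).$$

*Splitting a product.* Here each $g_i$ is a single product. Interpolate so that its factors are $\Gamma(\omega_{2i-1})$ and $\Gamma(\omega_{2i})$. Put $\mathrm{dec}_i(p)=p(\omega_{2i-1})\,p(\omega_{2i})$.

*The last step ($j=R$).* Write $g_i(w)=\kappa_i+\sum_k\langle v_{i,k},w_k\rangle$, and put
$$v(X)=\sum_{i=1}^G\sum_{k=0}^{b-1}v_{i,k}X^{2b(i-1)+b-1-k}.$$
In $\langle v(X),W(X)\rangle$, different indices $i$ contribute disjoint ranges of exponents. The coefficient of $X^{2b(i-1)+b-1}$ is $g_i(w)-\kappa_i$. The map $\mathrm{dec}_i$ reads this coefficient and adds $\kappa_i$. ∎

**Parameters.** Round $\alpha$ up to a power of two. For a power of two $T\ge L$, set
$$N=\frac{T}{128\alpha},\qquad \lambda=c_0\,\alpha\log T,\qquad t=T\lambda,$$
where $c_0$ is a sufficiently large even constant. Take the graph of Lemma 13 with $\gamma=N/T$, and let $G=(\alpha\log T)^{O(1)}$ bound its in-degree. We write $\sigma\to\tau$ for its edges. Choose the least $T$ for which
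$$N\ge8G(R+b).\tag{1}$$
Then $T\le L\cdot(\alpha\log L)^{O(1)}$.

Identify $K$ with $\{0,1\}^\lambda$, and fix distinct $\xi_1,\dots,\xi_T\in K$. Let $D$ be the map of Lemma 11 from $K$ to subsets of $[T]$, with density parameter $N/(4T)$.

**The protocol.** There are $T$ rounds, with *challenges* $\rho=(\rho_1,\dots,\rho_T)\in K^T$. Each round $\tau$ has curves $\Gamma_{\tau,0},\dots,\Gamma_{\tau,R}$, where $\Gamma_{\tau,0}$ is the constant curve $F$. For $j\ge1$, apply Lemma 16 to the functions
$$\Gamma_{\sigma,j-1}(\rho_\sigma),\qquad \sigma\to\tau,$$
padding the list with zero functions. This defines $\Gamma_{\tau,j}$ and maps $\mathrm{dec}_{\sigma,\tau,j}$ such that, for every $w$,
$$\mathrm{dec}_{\sigma,\tau,j}(\Gamma^w_{\tau,j})=\Gamma^w_{\sigma,j-1}(\rho_\sigma).\tag{2}$$
Write $\Gamma^w_{\tau,R}=\langle v_\tau(X),W(X)\rangle$. These curves and maps depend on $\rho$ only through $\rho_{<\tau}=(\rho_1,\dots,\rho_{\tau-1})$.

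A *message* $a_\tau$ for round $\tau$ has the following parts.

| Part | Format | Honest value for witness $w$ |
|---|---|---|
| a row $r_\tau$ | vector in $K^b$ | $W(\xi_\tau)$ |
| $p_{\tau,j}$, for $d<j<R$ | polynomial of degree $<4G$ | $\Gamma^w_{\tau,j}$ |
| $p_{\tau,R}$ | polynomial of degree $<2Gb$ | $\langle v_\tau(X),W(X)\rangle$ |
| $z_{\sigma,\tau}$, for $\sigma\to\tau$ | polynomial of degree $<b$ | $\langle e(\rho_\sigma),W(X)\rangle$ |

By (1), a message can be written as a vector in $K^{T-1}$. For $0\le j\le d$ we define $p_{\tau,j}=0$; these polynomials are not sent. The pairs $(p_{\tau,R},v_\tau)$ and $(z_{\sigma,\tau},e(\rho_\sigma))$ are the *row claims* of round $\tau$, where $e(\rho_\sigma)$ is viewed as a constant polynomial.

Each $\rho$ determines two kinds of *checks*.

- *Link checks.* For every edge $\sigma\to\tau$,
$$\sum_{j=d+1}^R p_{\sigma,j-1}(\rho_\sigma)\,\rho_\tau^{\,j}=\sum_{j=d+1}^R\mathrm{dec}_{\sigma,\tau,j}(p_{\tau,j})\,\rho_\tau^{\,j}.$$
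- *Spot checks.* For every round $\tau$, every row claim $(p,v)$ of that round, and every $i\in D(\rho_\tau)$,
$$p(\xi_i)=\langle v(\xi_i),r_i\rangle .$$

Given $\rho$, each side of a check is one element of $K$, computed from the message of a single round. We say that this round *owns* that side.

**The concept class.** Let $q=2^{\lambda/2}$. Identify $K^T=\{0,1\}^t$ with $\mathbb F_{q^{2T}}$, and let $\mathrm{Nm}$ be the norm to $\mathbb F_q$. For a message $a$ for round $\tau$, let $[\tau,a]$ be the field element $(\xi_\tau,a)$. Distinct pairs $(\tau,a)$ give distinct field elements.

> **Reduction 1.**
>
> - There is an element $(c,u,a)$ for each $c\in\mathbb F_q^T$, each nonempty string $u$ of at most $t$ bits, and each message $a$ for round $\tau(u)=\lceil|u|/\lambda\rceil$.
> - There is a concept $(c,\rho,y)$ for each $c\in\mathbb F_q^T$, each $\rho\in K^T$, and each assignment $y$ of a value in $K$ to every check of $\rho$.
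> - A pair $(\tau,a)$ *fits* $(c,\rho,y)$ if $\mathrm{Nm}(\rho+[\tau,a])=c_\tau$ and every side owned by $\tau$, evaluated on $a$, equals the value that $y$ assigns to its check.
> - The concept $(c,\rho,y)$ contains $(c',u,a)$ if and only if $c'=c$, the string $u$ is a prefix of $\rho$, and $(\tau(u),a)$ fits the concept.

**Output Size of the Reduction.** There are $2^{O(t)}$ elements. Each $\rho$ has $T\cdot(\alpha\log L)^{O(1)}$ checks, so there are $2^{L(\alpha\log L)^{O(1)}}$ concepts. The curves for a given $\rho$, and hence any entry of the matrix, can be computed in time $2^{O(L)}$.

**Completeness.** Take $w$ with $F(w)=0$. By part 2 of Lemma 16 and induction on $j$, we have $\Gamma^w_{\tau,j}=0$ for $j\le d$. So the honest messages satisfy $p_{\tau,j}=\Gamma^w_{\tau,j}$ for all $j$. They pass the link checks by (2), and the spot checks by definition. Denote them by $a_\tau(\rho_{<\tau})$, and let $y(\rho)$ record the common value of the two sides of each check.

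The vector $\big(\mathrm{Nm}(\rho+[\tau,a_\tau(\rho_{<\tau})])\big)_{\tau\in[T]}$ takes at most $q^T=2^{t/2}$ values. So it has one value $c$ on a set $P$ of at least $2^{t/2}$ strings $\rho$.

A nonempty string $u$ specifies all challenges before round $\tau(u)$, and therefore an honest message $a^u$ for that round. For $\rho\in P$, the concept $(c,\rho,y(\rho))$ contains $(c,u,a^u)$ exactly when $u$ is a prefix of $\rho$. Part 2 of Lemma 12 gives $\mathrm{Ldim}(\mathcal C')\ge t/10$.

### 3.3 Soundness

Assume from now on that $\mathrm{VC}(\mathcal C)<d$, so that $F(w)\ne0$ for every $w$. The proof has two parts.

1. If the messages for some set of rounds pass the checks among them, then in all but $3N$ of these rounds the challenge lies in a short list. The list can be computed without knowing that challenge.
2. An online learner that uses these lists makes few mistakes.

#### 3.3.1 Part I: Almost All Challenges Lie in Short Lists

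A *partial transcript* consists of $\rho\in K^T$, a set $S\subseteq[T]$, and messages $(a_\tau)_{\tau\in S}$. It is *consistent* if it satisfies every check whose two sides are owned by rounds in $S$.

For $\tau\in S$ we define a list $B_\tau\subseteq K$. If $|S\cap[\tau]|\le N$, the list is empty. Otherwise, let $I$ consist of the $N$ smallest members of $S$. Call the rows $(r_i)_{i\in I}$ *decodable* if some witness has $W(\xi_i)=r_i$ for at least $3N/4$ indices $i\in I$. In that case, let $w$ be the lexicographically first such witness.

Put $\eta$ in $B_\tau$ if any of the following holds.

- **(B1)** For some $\sigma\in S$ with $\sigma\to\tau$, the polynomial
$$\sum_{j=d+1}^R\big(p_{\sigma,j-1}(\rho_\sigma)-\mathrm{dec}_{\sigma,\tau,j}(p_{\tau,j})\big)Y^j$$
is nonzero and vanishes at $Y=\eta$.
- **(B2)** For some row claim $(p,v)$ of round $\tau$, the set $\{i\in I:p(\xi_i)\ne\langle v(\xi_i),r_i\rangle\}$ has size at least $N/4$ and is disjoint from $D(\eta)$.
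- **(B3)** The rows are not decodable, yet some polynomial of degree less than $b$ equals $\langle e(\eta),r_i\rangle$ at $\xi_i$ for at least $3N/4$ indices $i\in I$.
- **(B4)** The rows are decodable, and for some $0\le j<R$ the polynomials $p_{\tau,j}$ and $\Gamma^w_{\tau,j}$ are different but agree at $\eta$.

**Observation 17.** *The list $B_\tau$ is determined by $\rho_{<\tau}$, the set $S\cap[\tau]$, and the messages of the rounds in that set. Its size is at most $T^4$.*

*Proof.* The first statement can be read off the definition. By counting roots, (B1) contributes at most $GR$ values and (B4) at most $4GR$. By Lemma 11, (B2) contributes at most $4T^2(G+1)$. By Theorem 9, (B3) contributes at most $bN$. The sum is at most $T^4$ by (1). ∎

Call a round $\tau\in S$ *effective* if $\rho_\tau\notin B_\tau$.

**Lemma 18.** *A consistent partial transcript has fewer than $3N$ effective rounds.*

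*Proof.* Suppose otherwise. Then at least $2N$ effective rounds lie outside $I$. By Lemma 13, they contain a path with at least $N\ge R+1$ vertices. Fix a path
$$\tau_0\to\tau_1\to\dots\to\tau_R$$
of such rounds.

Consider a round $\tau$ on this path. Its spot checks against rounds in $I$ hold, and $\rho_\tau$ does not satisfy (B2). Therefore:

$(\ast)$ Each row claim $(p,v)$ of round $\tau$ satisfies $p(\xi_i)=\langle v(\xi_i),r_i\rangle$ for more than $3N/4$ indices $i\in I$.

Apply $(\ast)$ to the row claim $(z_{\tau_0,\tau_1},e(\rho_{\tau_0}))$ of round $\tau_1$. Since $\rho_{\tau_0}$ does not satisfy (B3), the rows are decodable. Let $w$ be the witness chosen above.

We show by induction that $p_{\tau_j,j}\ne\Gamma^w_{\tau_j,j}$ for $0\le j\le R$. For $j=0$ this says that $F(w)\ne0$. For $j\ge1$, write $\sigma=\tau_{j-1}$ and $\tau=\tau_j$. Then
$$\mathrm{dec}_{\sigma,\tau,j}(p_{\tau,j})=p_{\sigma,j-1}(\rho_\sigma)\ne\Gamma^w_{\sigma,j-1}(\rho_\sigma)=\mathrm{dec}_{\sigma,\tau,j}(\Gamma^w_{\tau,j}).$$
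We justify the three relations in order.

- If $j\le d$, both sides of the first equality are zero. If $j>d$, the link check says that the polynomial in (B1) vanishes at $\rho_\tau$. As $\tau$ is effective, all its coefficients are zero.
- The inequality follows from the induction hypothesis, because $\rho_\sigma$ does not satisfy (B4).
- The last equality is (2).

This completes the induction, so $p_{\tau_R,R}\ne\langle v_{\tau_R}(X),W(X)\rangle$. However, by $(\ast)$ and the choice of $w$, these two polynomials agree at more than $N/2$ points. Both have degree less than $2Gb\le N/2$, a contradiction. ∎

#### 3.3.2 Part II: Short Lists Give a Good Learner

**Lemma 19.** $\mathrm{Ldim}(\mathcal C')\le3N\lambda+O(T\log T)$, *where the implied constant does not depend on $c_0$.*

*Proof.* Let $(c,\rho,y)$ be the target. The learner maintains the set $A$ of pairs $(\tau(u),a)$ that have occurred in positive examples. Every such pair fits the target.

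The first positive example reveals $c$. If $\tau^*$ is the largest round occurring in $A$, then the learner also knows $\rho_{<\tau^*}$. Whenever a positive example sets or increases $\tau^*$, the learner adds the new value $\tau$ to a set $S$ and records the example's message as $a_\tau$. It then computes $B_\tau$. Rounds enter $S$ in increasing order, so by Observation 17 this list is computable at that moment and never changes.

*The first phase* lasts while $|A|<2T$. On an element $(c',u,a)$, the learner acts as follows.

1. If $(\tau(u),a)\notin A$, or if $c'$ differs from the known value of $c$, it predicts $0$.
2. Otherwise, the answer is $1$ exactly when $u$ is a prefix of $\rho$. If $\rho_{<\tau^*}$ settles this, the learner answers correctly.
3. In the remaining case, the question is whether a given string is a prefix of $\rho_{\tau^*}$. The learner answers by halving over $B_{\tau^*}$. If no candidate in that list remains, it switches to halving over $K$.

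Every mistake under rule 1 enlarges $A$, so there are at most $2T$ of them. Under rule 3, a round of $S$ causes at most $1+4\log T$ mistakes, and at most $\lambda$ more if it is effective.

All recorded messages fit the same concept, so together with $\rho$ they form a consistent partial transcript. By Lemma 18, the number of mistakes in the first phase is at most
$$2T+T(1+4\log T)+3N\lambda .$$

*The second phase* begins when $|A|=2T$. The pairs in $A$ give $2T$ norm equations for $\rho$. By Lemma 10, at most $(2T)!$ values of $\rho$ remain possible.

For fixed $c$ and $\rho$, the concepts $(c,\rho,y)$ form a class of Littlestone's Dimension at most $T$. Indeed, one positive example from round $\tau$ reveals $y$ on all checks in which $\tau$ owns a side, and so determines every answer for that round. Predicting $0$ until then costs at most one mistake per round.

By Fact 7, the learner can therefore finish with at most $3(T+\log((2T)!))=O(T\log T)$ further mistakes. ∎

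#### 3.3.3 Putting Things Together

We have $3N\lambda=3t/(128\alpha)$ and $T\log T=t/(c_0\alpha)$. For large enough $c_0$, Lemma 19 gives
$$\mathrm{Ldim}(\mathcal C')\le\frac{3t}{128\alpha}+\frac{t}{128\alpha}=\frac t{32\alpha}.$$
Together with the size bound and completeness, this proves Theorem 14. ∎

## 4 Inapproximability of VC Dimension

The elements of the deep tree in Section 3 depend on earlier branches, so they do not give a shattered set. Starting from a PCP removes the need for interaction.

**Theorem 20.** *There is a deterministic reduction that takes a 3CNF formula with $m$ clauses and an integer $1\le k\le\sqrt m$, and outputs a class $\mathcal C$ such that:*

- *(Size) The reduction runs in time $2^{(m/k)\operatorname{polylog}m}$.*
- *(Completeness) If the formula is satisfiable, then $\mathrm{VC}(\mathcal C)\ge m/(2k)$.*
- *(Soundness) If the formula is unsatisfiable, then $\mathrm{Ldim}(\mathcal C)=O(k\log m)$.*

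*Proof of Theorem 3.* Take $k=\lfloor m^x\rfloor$, with $x>0$ slightly below $(1-\beta)/(2-\beta)$. The output size satisfies $\log n\le m^{1-x+o(1)}$. By Fact 6, both dimensions have a gap of at least $m^{1-2x-o(1)}$. This exceeds $O(\log^\beta n)$, because $1-2x>\beta(1-x)$.

An algorithm as in Theorem 3 would thus decide the formula in time $2^{m^{(1-x)(2-\beta-\varepsilon)+o(1)}}$, including the reduction. As $x$ tends to $(1-\beta)/(2-\beta)$, the exponent $(1-x)(2-\beta-\varepsilon)$ tends to $1-\varepsilon/(2-\beta)$. For a suitable $x$ this contradicts SH. ∎

### 4.1 The Reduction

Apply Theorem 8 to obtain a formula with $M$ clauses. Partition its at most $3M$ variables into $k$ *blocks* of size at most $4M/k$.

Let $t$ be the least multiple of $2k$ that is at least $5M/k$, so that $t=O(M/k)$. Put $q=2^{t/(2k)}$, identify $\{0,1\}^t$ with $\mathbb F_{q^{2k}}$, and let $\mathrm{Nm}$ be the norm to $\mathbb F_q$. Encode the pairs consisting of a block $j$ and an assignment $a_j$ to it as distinct field elements $[j,a_j]$. Let $D$ be the map of Lemma 11 from $\{0,1\}^t$ to sets of clauses, with density parameter $\gamma_0/2$.

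Put $\gamma_1=\gamma_0/(8d_0)$. We need sets $V_1,\dots,V_t\subseteq[k]$ of size $O(\log t)$ such that any $k$ of them cover all but at most $\gamma_1k$ blocks. Form each from $O(\log t)$ independent uniform samples, enough that it misses a given set of more than $\gamma_1k$ blocks with probability at most $1/(4t)$. The failure probability is then at most $2^kt^k(4t)^{-k}<1$. So suitable sets exist, and exhaustive search finds them in time $2^{t\operatorname{polylog}m}$.

> **Reduction 2.**
>
> - There is an element $(c,i,a)$ for each $c\in\mathbb F_q^k$, each $i\in[t]$, and each assignment $a=(a_j)_{j\in V_i}$ to the blocks in $V_i$.
> - There is a concept $(c,\rho,\psi)$ for each $c\in\mathbb F_q^k$, each $\rho\in\{0,1\}^t$, and each assignment $\psi$ to the variables of the clauses in $D(\rho)$ that satisfies those clauses.
> - A pair $(j,a_j)$ *fits* $(c,\rho,\psi)$ if $\mathrm{Nm}(\rho+[j,a_j])=c_j$ and $a_j$ agrees with $\psi$ on their common variables.
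> - The concept $(c,\rho,\psi)$ contains $(c',i,a)$ if and only if $c'=c$, the $i$th bit of $\rho$ is $1$, and $(j,a_j)$ fits the concept for every $j\in V_i$.

**Output Size of the Reduction.** Since $|D(\rho)|\le t\operatorname{polylog}m$, every element and every concept is described by $t\operatorname{polylog}m$ bits. The time bound follows.

**Completeness.** Let $a^*$ be a satisfying assignment. The vector $(\mathrm{Nm}(\rho+[j,a^*_j]))_{j\in[k]}$ takes at most $q^k=2^{t/2}$ values. So it has one value $c$ on a set $P$ of at least $2^{t/2}$ strings.

For $\rho\in P$, let $\psi$ be the appropriate restriction of $a^*$. The concept $(c,\rho,\psi)$ contains $(c,i,(a^*_j)_{j\in V_i})$ exactly when the $i$th bit of $\rho$ is $1$. Part 1 of Lemma 12 gives $\mathrm{VC}(\mathcal C)\ge t/10\ge m/(2k)$.

### 4.2 Soundness

Suppose that the formula is unsatisfiable, and let $(c,\rho,\psi)$ be the target. We again use a learner with two phases.

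#### 4.2.1 Part I: Few Mistakes Leave Few Candidates for $\rho$

The learner records $c$, the indices $i$, and the pairs $(j,a_j)$ that occur in positive examples. It predicts $1$ on $(c',i,a)$ exactly when $c'=c$ and it has already recorded $i$ and all the pairs in $a$. Such a prediction is always correct, so every mistake records a new index or a new pair.

The phase ends once there are at least $2k$ pairs or at least $k$ indices. It therefore has at most $3k$ mistakes.

If there are $2k$ pairs, Lemma 10 leaves at most $(2k)!$ values of $\rho$.

Suppose instead that there are $k$ indices. Their sets $V_i$ cover all but at most $\gamma_1k$ blocks. Choose one recorded pair for each covered block, and extend these arbitrarily to a full assignment. It violates at least $\gamma_0M$ clauses. At most $\gamma_1k\cdot(4M/k)\cdot d_0=\gamma_0M/2$ clauses involve an uncovered block. Hence it violates a set $Y$ of at least $\gamma_0M/2$ clauses whose variables all lie in covered blocks.

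The assignment $\psi$ agrees with the chosen pairs and satisfies every clause of $D(\rho)$. So $D(\rho)\cap Y=\emptyset$, and Lemma 11 leaves at most $4M^2$ values of $\rho$.

#### 4.2.2 Part II: The Remaining Class Is Easy to Learn

Fix $c$ and $\rho$. The answer for $(c,i,a)$ then depends only on the restriction of $\psi$ to the blocks in $V_i$, and a positive example reveals this restriction. A learner that predicts $0$ whenever the answer is not yet determined learns $\psi$ on a new block with each mistake. So this subclass has Littlestone's Dimension at most $k$.

By Fact 7 and Part I,
$$\mathrm{Ldim}(\mathcal C)\le3k+3\big(k+\log\max\{(2k)!,\,4M^2\}\big)=O(k\log m).$$
This proves Theorem 20. ∎

## 5 Conclusion and Open Questions

Up to a slightly superpolynomial overhead, any constant-factor approximation of Littlestone's Dimension computes VC Dimension exactly. Under SH, the tradeoff between time and approximation factor is determined for both dimensions, up to $o(1)$ in the exponent of $\log n$. Three questions remain.

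1. Can the reduction in Theorem 1 run in polynomial time for constant $\alpha$? This would make the approximation problem LOGNP-hard in the strict sense.
2. Can the reduction start from exact Littlestone's Dimension? Our protocol needs a witness of about $\log^2n$ bits, while a mistake tree may have polynomial size.
3. Does exact VC Dimension reduce to approximating VC Dimension within a large constant? For classes given by circuits, the AM protocol of [MU02] is evidence against such a reduction.

## References

- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- [AHIV17] S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. *CCS*, 2017.
- [AIM14] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
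- [Ant26] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
- [BBCGI19] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. *CRYPTO*, 2019.
- [BCCGP16] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. *EUROCRYPT*, 2016.
- [BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. *FOCS*, 2020.
- [CCH+19] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, D. Wichs. Fiat–Shamir: From practice to theory. *STOC*, 2019.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [EGS75] P. Erdős, R. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1975.
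- [FL98] M. Frances, A. Litman. Optimal mistake bound learning is hard. *Information and Computation*, 1998.
- [GKR08] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: Interactive proofs for muggles. *STOC*, 2008.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- [HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- [KRS96] J. Kollár, L. Rónyai, T. Szabó. Norm-graphs and bipartite Turán numbers. *Combinatorica*, 1996.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- [Lin18] B. Lin. The parameterized complexity of the $k$-Biclique problem. *J. ACM*, 2018.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
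- [LMR91] N. Linial, Y. Mansour, R. Rivest. Results on learnability and the Vapnik–Chervonenkis dimension. *Information and Computation*, 1991.
- [LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- [Man23] P. Manurangsi. Improved inapproximability of VC Dimension and Littlestone's Dimension via (unbalanced) biclique. *ITCS*, 2023. arXiv:2211.01443.
- [MIT26] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- [MMV13] M. Mahmoody, T. Moran, S. Vadhan. Publicly verifiable proofs of sequential work. *ITCS*, 2013.
- [MR17] P. Manurangsi, A. Rubinstein. Inapproximability of VC Dimension and Littlestone's Dimension. *COLT*, 2017. arXiv:1705.09517.
- [MU02] E. Mossel, C. Umans. On the complexity of approximating the VC dimension. *JCSS*, 2002.
- [Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
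- [PY96] C. Papadimitriou, M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *JCSS*, 1996.
- [Raz87] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 1987.
- [SH90] R. Stearns, H. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 1990.
- [Zuc96] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Computing*, 1996.
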